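# Detection delay of sequential change-point rules based on nearest neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest-neighbor stopping rules of Chen (2019) have a well-studied run length, but their detection delay has been assessed by simulation. We ask how the delay for a fixed change depends on the number $L$ of observations in the graph, and determine it, with its constant, for smooth densities on $\mathbb R^d$. Longer windows are polynomially slower. Up to a power of the threshold, the delay is of order $L^{2/3}$ when $d\le 6$. When $d\ge7$ it depends on the sign of an explicit functional of the two densities: the order is $L^{4/d}$ for a positive sign and $L^{\min(1-2/d,\,1/2+2/d)}$ for a negative sign. For a negative sign and $d\ge9$, the alarm is raised at a spurious split, located at a fraction of the window that depends only on the dimension and the number of neighbors. We also obtain the delays of the rule that keeps all past observations and of the rules of Chu and Chen (2022).

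## 1. Introduction

A monitoring procedure is judged by how rarely it stops without cause and by how soon it stops after a change. Consider independent observations with densities

$$\mathbf Y_i\sim f_0\quad(i<\tau),\qquad \mathbf Y_i\sim f_1\quad(i\ge\tau).$$

We call them *old* and *new*, respectively. When both densities are known, the best possible delay is logarithmic in the average run length (Lorden, 1971).

For unknown densities, Chen (2019) proposed to build the $k$-nearest-neighbor ($k$-NN) graph on a window of observations and to stop when unusually few edges cross some split of the window. Her rule $T_3$ uses the last $L$ observations, and her rule $T_1$ uses all of them. Her simulations point in two directions. A larger $L$ lets $T_3$ detect smaller changes. Yet $T_1$ reacts more slowly when more data precede the change. She named skewness as one cause of this, and suggested thresholds that increase with time as a remedy.

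This raises a basic question: for a given change, what does additional history do to the delay? We find that the delay grows as a power of the window length, through one of three mechanisms.

**Edges among new observations.** If $d\le6$, the rule waits until enough new observations are neighbors of each other. The exponent is $2/3$.

**Low in-degrees.** If $d\ge7$ and new observations receive slightly fewer edges than average, this effect is detected first. The exponent is $4/d$.

**High in-degrees.** If $d\ge7$ and new observations receive slightly more edges than average, they mask the true split. For $d=7,8$ the masking has to wear off, and the exponent is $1-2/d$. For $d\ge9$ the rule stops before that, with exponent $1/2+2/d$, because of a split in the *older half* of the window.

The closest earlier work is Bhattacharya (2020) on the two-sample $k$-NN test. For samples of comparable sizes and local alternatives, he found that a term of order $N^{-2/d}$ competes with a quadratic term, so that the detection threshold changes above dimension eight and depends on the direction of the alternative. Kanekar (2025) treats growing $k$, and Chen (2026) growing $d$. The same competition drives our results. Here, however, the alternative is fixed, the new observations are a vanishing fraction of the window, and all splits and times have to be controlled together. The imbalance produces the transition above dimension six, and the scan produces the spurious split.

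Poor localization by offline edge-count scans has been seen in simulations (Chu and Chen, 2019; Song, 2026). Polynomial delays are known for CUSUM and $U$-statistic monitoring with a training sample (Aue and Horváth, 2004; Kirch and Stoehr, 2020; Boniece, Horváth and Trapani, 2025). We know of no earlier delay asymptotics for the nearest-neighbor rules, and no earlier identification of the split at which they stop.

Section 2 recalls the rules. Section 3 states the main results and the lemmas behind them. Section 4 treats the rules of Chu and Chen (2022), and Section 5 discusses the window length and the scope of the results. The proofs are in the Appendix.

## 2. A brief review of the stopping rules on $k$-NN

The observations lie in $\mathbb R^d$ with the Euclidean distance. The positive integers $k$, $d$ and $n_0$ are fixed.

At time $n$, take the last $\ell$ observations. Let $A_{ij}$ indicate that $\mathbf Y_j$ is among the first $k$ NNs of $\mathbf Y_i$ in this window, and let $D_j=\sum_iA_{ij}$. Let $X(s,n)$ count the edges, in either direction, between the last $s$ observations and the other $\ell-s$. This is half of Chen's statistic $R$ at $t=n-s$. Its deficit relative to the permutation mean, and its permutation variance, are

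$$G(s,n)=\frac{2ks(\ell-s)}{\ell-1}-X(s,n),$$

$$V(s,n)=\frac{s(\ell-s)}{\ell-1}\Big\{h\Big(k+\hat p-\frac{2k^2}{\ell-1}\Big)+(1-h)\hat\sigma^2\Big\},\tag{2.1}$$

where

$$h=\frac{4(s-1)(\ell-s-1)}{(\ell-2)(\ell-3)},\qquad \hat p=\frac1\ell\sum_{i,j}A_{ij}A_{ji},\qquad\hat\sigma^2=\frac1\ell\sum_j(D_j-k)^2.$$

Then $Z=G/\sqrt V$, with $0/0=0$, is the two-sample statistic of Schilling (1986a) and Henze (1988). Given $N_0$ historical observations, define

$$T=\inf\Big\{n-N_0:\ n\ge N_0,\ \max_{n_0\le s\le\ell-n_0}Z(s,n)>b\Big\}.$$

The choice $\ell=L\le N_0$ gives $T_3$, with the range of splits used in Chen's simulations. The choice $\ell=n$ gives $T_1$, for which we allow $b=b(n)$.

Put $\tau^*=\tau-N_0\ge1$, so that the delay is $T-\tau^*$. If $\hat s$ is a maximizing split at the alarm, the estimated change-point is $\hat\tau=N_0+T-\hat s+1$.

We use three known facts, valid for continuous densities.

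* **(F1)** Almost surely, all in-degrees are bounded by a constant depending only on $k$ and $d$ (Bickel and Breiman, 1983).
* **(F2)** For i.i.d. observations, $k+\hat p$ and $\hat\sigma^2$ converge in probability to constants $\rho$ and $\sigma^2$ depending only on $k$ and $d$ (Henze, 1988, Propositions 3.1 and 3.2).
* **(F3)** If $f_0\ne f_1$ and exactly the last $\lfloor\ell/2\rfloor$ observations are new, then $G(\lfloor\ell/2\rfloor,n)/\ell$ converges in probability to a positive constant (Henze, 1988, Section 4).

In Chen's notation, $\rho=k+p_{k,\infty}$ and $\sigma^2=q_{k,\infty}-k^2+k$. The constant $\sigma^2$ is the variance of the in-degree of a typical point of a homogeneous Poisson process (Penrose and Yukich, 2003). That in-degree has mean $k$ and vanishes with positive probability, so $\sigma>0$.

## 3. Detection delay

### 3.1. Asymptotic results

We impose two conditions.

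**Condition 1.** The densities $f_0$ and $f_1$ are positive and twice continuously differentiable. The first and second derivatives of $\log f_0$ and $\log f_1$ are $O((1+|x|)^A)$ for some $A\ge0$. All moments of $f_0$ are finite.

**Condition 2.** The divergence $\chi^2=\int f_1^2/f_0-1$ is positive and finite.

Let $\omega_d$ be the volume of the unit ball and $\Delta$ the Laplacian. For $d\ge5$ define

$$\kappa=c_{k,d}\int\frac{f_1\Delta f_0-f_0\Delta f_1}{f_0^{1+2/d}}\,dx,\qquad c_{k,d}=\frac{\Gamma(k+1+2/d)}{2(d+2)\,\Gamma(k)\,\omega_d^{2/d}}.\tag{3.1}$$

The integral converges absolutely (Appendix A.2). For $0<u<1$ define

$$v(u)=4u(1-u)\rho+(1-2u)^2\sigma^2,\qquad\Lambda(u)=(2u-1)\sqrt{\frac{1-u}{u\,v(u)}}.$$

On $(1/2,1)$, the derivative of $\log\Lambda$ has the sign of the decreasing function $8\rho u(1-u)^2-\sigma^2(2u-1)^3$. Hence $\Lambda$ has a unique maximizer $u_*\in(1/2,1)$, given by

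$$8\rho\,u_*(1-u_*)^2=\sigma^2(2u_*-1)^3.\tag{3.2}$$

Finally, let

$$M(L,b)=\begin{cases}
\left(\dfrac{\sigma bL}{2k\chi^2}\right)^{2/3}&\text{(i) } d\le6,\\[3mm]
\left(\dfrac{\sigma b}{\kappa}\right)^2L^{4/d}&\text{(ii) } d\ge7,\ \kappa>0,\\[3mm]
\dfrac{|\kappa|}{2k\chi^2}\,L^{1-2/d}&\text{(iii) } d\in\{7,8\},\ \kappa<0,\\[3mm]
\dfrac{b}{|\kappa|\,\Lambda(u_*)}\,L^{1/2+2/d}&\text{(iv) } d\ge9,\ \kappa<0.
\end{cases}\tag{3.3}$$

Throughout this section, $C_0$ is a sufficiently large constant depending only on $k$ and $d$. The first lemma identifies the relevant thresholds.

**Lemma 3.1.** *Let $\varepsilon_\ell(b)$ be the probability that $\max_sZ(s,n)>b$ for a window of $\ell$ i.i.d. observations with a given continuous density. There are $c,C>0$, depending only on $k$ and $d$, such that for all large $\ell$ and $C_0\sqrt{\log\ell}\le b\le\ell^{1/4}$,*

$$e^{-Cb^2}\le\varepsilon_\ell(b)\le e^{-cb^2}\le\ell^{-3}.$$

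*In this range, with $\ell=L$, the average run length satisfies $\log\mathsf E_\infty(T_3)\asymp b^2$.*

The next theorem therefore covers every threshold whose average run length lies between a certain power of $L$ and $\exp(L^{o(1)})$.

**Theorem 3.2.** *Assume Conditions 1 and 2 and one of the cases (i)–(iv). Let $L\to\infty$ with $C_0\sqrt{\log L}\le b\le L^{o(1)}$, and put $M=M(L,b)$. Then, uniformly in $\tau>N_0\ge L$,*

$$\mathsf E\left(\Big|\frac{T_3-\tau^*}{M}-1\Big|\ \middle|\ T_3\ge\tau^*\right)\to0.$$

*In particular, the expected detection delay is $(1+o(1))M$. Conditionally on $T_3\ge\tau^*$, the following limits hold in probability:*

$$\frac{\tau-\hat\tau}{M}\to0\quad\text{in cases (i)–(iii)},\qquad\frac{\tau-\hat\tau}{L}\to u_*\quad\text{in case (iv)}.$$

**Theorem 3.3.** *Assume Conditions 1 and 2 and one of the cases (i)–(iv). Let $b(n)\ge C_0\sqrt{\log n}$ be slowly varying, let $N_0$ be sufficiently large, and put $M=M(\tau,b(\tau))$. As $\tau\to\infty$, conditionally on $T_1\ge\tau^*$, we have in probability*

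$$\frac{T_1-\tau^*}{M}\to1.$$

*Likewise, $(\tau-\hat\tau)/M\to0$ in cases (i)–(iii), and $\hat\tau/\tau\to1-u_*$ in case (iv).*

These increasing thresholds thus do not remove the growth of the delay of $T_1$, and larger thresholds can only postpone the alarm. The proof shows that the growth comes from the mean of the statistic.

**Remark 3.4.** In case (iii) the delay does not depend on the threshold to first order. In case (iv) the location error is of larger order than the delay, and its limit does not depend on the densities. For $k=1$ we have $\rho\to3/2$ and $\sigma^2\to1$ as $d\to\infty$ (Schilling, 1986b), and then (3.2) gives $u_*\approx0.83$. In that case $T_1$ places a very recent change at about 17% of the way through the record.

### 3.2. Mean and fluctuation of the scan

Suppose that the last $m$ observations of the window are new, with $1\le m\le\ell-2$. Let $\pi_{00},\pi_{01},\pi_{11}$ be the values of $\mathsf E(A_{ij}+A_{ji})$ for old–old, old–new and new–new pairs. Let $\bar a=k-\mathsf E(D_i)$ for a new observation $i$. Put

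$$a=\frac{\ell^2\,\bar a}{(\ell-2)(\ell-m)},\qquad\beta=\pi_{11}-2\pi_{01}+\pi_{00}.$$

For $m=1$ the value of $\pi_{11}$ is immaterial, and we set it to $2k(1+\chi^2)/\ell$. The two numbers $a$ and $\beta$ describe the mean at every split.

**Lemma 3.5.** *With $u=s/\ell$ and $H=(s\wedge m)\{1-(s\vee m)/\ell\}$,*

$$\big|\mathsf EG(s,n)-H\{a(1-2u)+\beta H\}\big|\le2|\beta|H.$$

**Lemma 3.6.** *Assume Conditions 1 and 2. Let $\ell\to\infty$ with $m=o(\ell)$. Then $\ell\beta\to2k\chi^2$. If $d\ge5$, then $\ell^{2/d}a\to\kappa$. If $d\le5$, then $a=O(\ell^{-2/5})$.*

The two terms in Lemma 3.5 correspond to the difference and weighted components of the edge count (Chen, Chen and Su, 2018; Chu and Chen, 2019). At the true split $s=m$, the standardized mean is about

$$\frac{a\,m^{1/2}+\beta m^{3/2}}{\sigma}.$$

Equating it to $b$ gives cases (i)–(iii). If $a<0$, the factor $1-2u$ makes the first term positive for $u>1/2$. There the standardized mean is about $|a|m\Lambda(u)/\sqrt\ell$, which gives case (iv).

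To justify this calculation we need fluctuations of order $\sqrt s$. The bounded-differences inequality gives only $\sqrt\ell$, since any old observation can affect the count. We use instead that, in each realization, few observations affect the count when deleted.

A *configuration* is a pair $\mathbf c=(S,W)$ of finite index sets with $S\subset W$. Fix $\varphi:\{0,1\}^2\to\{0,1\}$. Let $X(\mathbf c)$ be the sum of $\varphi(\mathbf I(i\in S),\mathbf I(j\in S))$ over the edges $i\to j$ of the $k$-NN graph on $\{\mathbf Y_i\}_{i\in W}$. A *move* inserts one index, deletes one index, or transfers one index between $S$ and $W\setminus S$.

**Lemma 3.7.** *Let the observations be independent, with arbitrary densities. Suppose that $\mathbf c$ and $\mathbf c'$ are joined by $r\ge1$ moves, with $|W|\ge k+3$ throughout. Then $\xi=X(\mathbf c')-X(\mathbf c)$ satisfies*

$$\mathsf P(|\xi-\mathsf E\xi|>x)\le2\exp\{-x^2/(Cr)\},\qquad x>0,$$

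*where $C$ depends only on $k$ and $d$.*

The count is deterministic when $S=\emptyset$ or $S=W$. So the bound also holds for $\xi=G(s,n)$, with $r=\min(s,\ell-s)$.

### 3.3. Gaussian data

Let $f_0=\mathcal N_d(0,I)$ and $f_1=\mathcal N_d(\mu,\lambda I)\ne f_0$, with $0<\lambda<2$. Conditions 1 and 2 hold. For $d\ge5$, integration by parts in (3.1) gives

$$\kappa=c_{k,d}\Big(1+\frac2d\Big)\int\Big\{\Big(1-\frac2d\Big)|x|^2-d\Big\}f_1f_0^{-2/d}\,dx.$$

The weight $f_1f_0^{-2/d}$ is proportional to a normal density with mean $\mu/(1-2\lambda/d)$ and covariance $\lambda I/(1-2\lambda/d)$. Hence $\kappa$ has the sign of

$$(1-2/d)|\mu|^2+(d-2\lambda)(\lambda-1).$$

The exponents of $L$ in (3.3) are then as follows. An asterisk marks an alarm at the spurious split.

| Change | $d\le6$ | $d=7$ | $d=8$ | $d=10$ | $d=20$ |
|---|---|---|---|---|---|
| Mean shift ($\lambda=1$) | 2/3 | 4/7 | 1/2 | 2/5 | 1/5 |
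| Variance decrease ($\mu=0$) | 2/3 | 5/7 | 3/4 | 7/10* | 3/5* |

## 4. The weighted, max-type and generalized rules

Let $X_1$ and $X_2$ count the edges within the first $L-s$ and within the last $s$ observations of the window. Let $Z_w$ and $Z_{\rm diff}$ be the permutation standardizations of

$$\frac{(s-1)X_1+(L-s-1)X_2}{L-2}\qquad\text{and}\qquad X_1-X_2.$$

The weighted, max-type and generalized rules of Chu and Chen (2022) replace $Z$ in $T_3$ by

$$Z_w,\qquad\max(Z_w,|Z_{\rm diff}|),\qquad(Z_w^2+Z_{\rm diff}^2)^{1/2},$$

respectively. As in their asymptotic analysis, we scan $u_0L\le s\le u_1L$ for fixed $0<u_0<u_1<1$. Put $r_0=u_0/(1-u_0)$ and

$$M_w=\Big(\frac{br_0\sqrt\rho}{k\chi^2}\Big)^{1/2}L^{3/4},\qquad M_{\rm diff}=\frac{b\sigma\sqrt{r_0}}{|\kappa|}L^{1/2+2/d}.$$

**Theorem 4.1.** *Assume Conditions 1 and 2. Let $L$ and $b$ be as in Theorem 3.2, where $C_0$ may now also depend on $u_0$ and $u_1$. Conditionally on $T\ge\tau^*$, and uniformly in $\tau$, we have $(T-\tau^*)/M\to1$ in probability, where:*

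1. *for the weighted rule, $M=M_w$ in every dimension;*
2. *for the max-type and generalized rules, $M=M_w$ if $d\le8$, and $M=M_{\rm diff}$ if $d\ge9$ and $\kappa\ne0$.*

These rules remove the dependence on the sign of $\kappa$. With this range of splits, however, their exponent is never smaller than the one in (3.3).

## 5. Discussion

### 5.1. Choice of $L$

The polynomial delay comes from using a single long window. It can be avoided by the familiar device of running windows of geometrically increasing lengths (cf. Lai, 1995), each with its own graph.

Given $\gamma\ge2$, stop when $G(\ell/2,n)>C_1\sqrt{\ell\log(\gamma\ell)}$ for some power of two $\ell\in[k+3,n]$. For a large $C_1=C_1(k,d)$, Lemma 3.7 bounds the false alarm probability at each time by $1/(4\gamma)$. The average run length is then at least $\gamma$.

Now take $\ell$ between $K\log\gamma$ and $2K\log\gamma$, with $K=K(f_0,f_1)$ large, and consider the time at which the change is in the middle of this window. By (F3), the threshold is exceeded with probability tending to one as $\gamma\to\infty$. So the delay is $O_P(\log\gamma)$ whenever $\tau>2K\log\gamma$.

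### 5.2. Cases not covered

We have not treated $\chi^2=\infty$, the boundary $\kappa=0$ for $d\ge7$, thresholds below $C_0\sqrt{\log L}$, or the rules of Section 4 with very short splits. The constant $C_0$ has not been optimized.

The dimension is fixed throughout. Since the expansion is in $L^{-2/d}$, the constants in (3.3) should not be used as numerical approximations when $d$ is large and $L$ is moderate. Lemma 3.5 does not have this restriction, as it uses only exchangeability within the two groups.

## 6. Conclusion

For a fixed smooth change, the delay of the nearest-neighbor scan grows as a power of the number of observations in the graph. The power and the constant are determined by $\chi^2$, by the functional $\kappa$, and by the two graph constants that already appear in Chen's run length approximation. There is one transition above dimension six. When new observations attract edges, there is a second one above dimension eight, beyond which the rule detects the change at a universal wrong location.

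## Appendix A. Proofs for lemmas and theorems

The letters $c,C$ denote positive constants that may change between lines. In A.2 they may depend on the densities. In A.3–A.5 they depend only on $k$ and $d$.

### A.1. Proof of Lemma 3.5

Let $e_i=\mathbf I(\mathbf Y_i\text{ is new})-m/\ell$, and for $i\ne j$ let $w_{ij}=\mathsf E(A_{ij}+A_{ji})-2k/(\ell-1)$. There are three types of pairs, so there are numbers $\alpha,\alpha_0$ with

$$w_{ij}=\alpha_0+\alpha(e_i+e_j)+\beta e_ie_j.$$

We have $\sum_ie_i=0$ and $\sum_{i\ne j}w_{ij}=0$. For a new index $i$, we also have $\sum_{j\ne i}w_{ij}=-\bar a$. These identities give

$$\alpha_0=\frac{\beta m(\ell-m)}{\ell^2(\ell-1)},\qquad-\alpha\ell=a-\beta\,\frac{\ell-2m}{\ell-2}.$$

The sum of $e_i$ over the last $s$ indices is $H$. Summing $-w_{ij}$ across the split yields

$$\mathsf EG=-\alpha\ell(1-2u)H+\beta H^2-\alpha_0s(\ell-s).$$

The lemma follows, since $|\ell-2m|\le\ell-2$ and

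$$\alpha_0s(\ell-s)=\beta H\,\frac{(s\vee m)(\ell-s\wedge m)}{\ell(\ell-1)}.\qquad\square$$

### A.2. Proof of Lemma 3.6

The Taylor expansion below is of the kind used for nearest-neighbor risks (Snapp and Venkatesh, 1998) and by Bhattacharya (2020). The unbounded support is handled by exchangeability. Write $\psi=f_1/f_0$, and let $\|\cdot\|$ be the norm of $L^2(f_0)$.

*Step 1: an integral for $\bar a$.* Fix an old observation $\mathbf Y$ and a new observation $\mathbf Y'$. Edges between new observations contribute equally to the expected in-degree and out-degree of $\mathbf Y'$. Hence

$$\begin{aligned}\bar a&=(\ell-m)\{\mathsf P(\mathbf Y'\to\mathbf Y)-\mathsf P(\mathbf Y\to\mathbf Y')\}\\&=(\ell-m)\iint\{f_1(x)f_0(x+w)-f_0(x)f_1(x+w)\}\,\Psi(x,|w|)\,dw\,dx.\end{aligned}\tag{A.1}$$

Here $\Psi(x,r)$ is the probability that fewer than $k$ of the other $\ell-2$ observations lie within distance $r$ of $x$.

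*Step 2: the tails.* Fix $0<\eta<1/\{40d(A+1)\}$ and put

$$\Omega=\{x:|x|\le\ell^\eta,\ f_0(x)\ge\ell^{-19/20}\},\qquad r_\ell=\ell^{-1/(40d)}.$$

By Condition 1, $\delta:=\int_{\Omega^c}f_0=O(\ell^{-9/10})$. The region $x\notin\Omega$ contributes at most $k\int_{\Omega^c}f_1\le k\|\psi\|\sqrt\delta$ to the first term of (A.1).

Its contribution to the second term is $\mathsf E(J)$, where $J$ counts the old observations outside $\Omega$ that point to $\mathbf Y'$. Let $\mathsf E_0$ and $\mathsf P_0$ refer to drawing $\mathbf Y'$ from $f_0$ instead. Exchanging $\mathbf Y$ and $\mathbf Y'$ gives

$$\mathsf E_0(J)=(\ell-m)\,\mathsf P_0(\mathbf Y'\to\mathbf Y,\ \mathbf Y'\notin\Omega)\le k\delta.$$

By (F1), $J\le C$. So the Cauchy–Schwarz inequality gives $\mathsf E(J)=\mathsf E_0\{\psi(\mathbf Y')J\}\le C\sqrt\delta$. Restricting (A.1) to $x\in\Omega$ therefore costs $O(\ell^{-9/20})$.

For large $\ell$, $x\in\Omega$ and $|w|\le r_\ell$, Condition 1 gives $f_i(x+w)/f_i(x)\in[1/2,2]$ for $i=0,1$. Counting only old observations, and using $\mathsf P\{\mathrm{Bin}(N,p)<k\}\le2^ke^{-Np/2}$, we get

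$$\Psi(x,r)\le C\exp\{-c\ell f_0(x)r^d\},\qquad x\in\Omega,\ r\le r_\ell.\tag{A.2}$$

Since $\Psi$ decreases in $r$, the further restriction to $|w|\le r_\ell$ costs at most $C\ell\exp(-c\ell^{1/40})$.

*Step 3: the main part.* Replace the braces in (A.1) by their average $Q(x,w)$ over $w$ and $-w$. The constant and linear Taylor terms cancel. On the remaining region,

$$|Q(x,w)|\le C(1+|x|)^{2A}f_0(x)f_1(x)|w|^2.$$

For fixed $x$, with $\nabla^2$ denoting the Hessian,

$$Q(x,w)=\tfrac12w^\top(f_1\nabla^2f_0-f_0\nabla^2f_1)(x)\,w+o(|w|^2).$$

Substitute $w=\{\ell f_0(x)\}^{-1/d}z$. By (A.2), the integrand, including the factor $\ell-m$ and the Jacobian, is bounded by

$$C(1+|x|)^{2A}f_1(x)\{\ell f_0(x)\}^{-2/d}|z|^2e^{-c|z|^d}.\tag{A.3}$$

For $0<\theta<1/2$,

$$\int(1+|x|)^{2A}f_1f_0^{-\theta}\le\|\psi\|\Big\{\int(1+|x|)^{4A}f_0^{1-2\theta}\Big\}^{1/2}<\infty,\tag{A.4}$$

where finiteness follows from Hölder's inequality and the moments of $f_0$.

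If $d\le5$, then $(\ell f_0)^{-2/d}\le(\ell f_0)^{-2/5}$ on $\Omega$, and so $\bar a=O(\ell^{-2/5})$.

If $d\ge5$, then (A.4) with $\theta=2/d$ shows that (3.1) converges absolutely. With (A.3), it also permits dominated convergence. Since $m=o(\ell)$,

$$\Psi\big(x,\{\ell f_0(x)\}^{-1/d}|z|\big)\to\mathsf P\{\mathrm{Poisson}(\omega_d|z|^d)<k\}.$$

By rotational symmetry, $\ell^{2/d}\bar a$ converges to the integral in (3.1) multiplied by

$$\frac1{2d}\int|z|^2\,\mathsf P\{\mathrm{Poisson}(\omega_d|z|^d)<k\}\,dz=c_{k,d}.$$

As $a=(1+o(1))\bar a$, the assertions about $a$ follow.

*Step 4: the limit of $\ell\beta$.* Let $m\ge2$. Now let $\mathsf E_0$ refer to drawing two of the new observations, $\mathbf Y'$ and $\mathbf Y''$, from $f_0$. Define

$$B(\phi,\tilde\phi)=(\ell-m+1)\,\mathsf E_0\{\phi(\mathbf Y')\tilde\phi(\mathbf Y'')\mathbf I(\mathbf Y'\to\mathbf Y'')\}.$$

The $\ell-m+2$ observations from $f_0$ are exchangeable. Hence $B(\phi^2,1)\le k\|\phi\|^2$ and, by (F1), $B(1,\tilde\phi^2)\le C\|\tilde\phi\|^2$. It follows that $|B(\phi,\tilde\phi)|\le C\|\phi\|\|\tilde\phi\|$, uniformly in $\ell$ and $m$.

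The other $m-2$ observations receive at most $Cm$ edges in total, so $\mathbf Y'$ sends them $O(m/\ell)=o(1)$ edges on average. Also, the distance from $\mathbf Y'$ to its $k$th NN tends to zero in probability. Thus $B(\phi,\phi)\to k\|\phi\|^2$ for continuous $\phi$ with compact support. By the uniform bound, this extends to all $\phi\in L^2(f_0)$.

Since $\pi_{11}=2B(\psi,\psi)/(\ell-m+1)$, we get $\ell\pi_{11}\to2k(1+\chi^2)$. For $m=1$ this holds by convention. The expected total degrees of a new and an old observation are

$$(m-1)\pi_{11}+(\ell-m)\pi_{01}=2k-\bar a,$$

$$m\pi_{01}+(\ell-m-1)\pi_{00}=2k+\frac{m\bar a}{\ell-m}.$$

Therefore $\ell\pi_{01}\to2k$ and $\ell\pi_{00}\to2k$, which gives $\ell\beta\to2k\chi^2$. $\square$

### A.3. Proof of Lemma 3.7

Write $\mathbf c\setminus j$ for a configuration with index $j$ deleted, if it is present.

First let $\mathbf c$ and $\mathbf c'$ differ by one move, concerning index $i$. For $l\in W\cup W'$, let $\mathcal N(l)$ consist of $l$ and its first $k+2$ NNs in $W\cup W'$. Each of $\mathbf c,\mathbf c',\mathbf c\setminus j,\mathbf c'\setminus j$ omits at most two indices of $W\cup W'$. In each of them, the contribution of the edges leaving $l$ is therefore determined by which members of $\mathcal N(l)$ are present, and on which side they are.

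By (F1) with $k+2$ in place of $k$, the index $i$ lies in at most $C$ of the sets $\mathcal N(l)$. Hence $|X(\mathbf c')-X(\mathbf c)|\le C$. Moreover,

$$X(\mathbf c')-X(\mathbf c)=X(\mathbf c'\setminus j)-X(\mathbf c\setminus j)$$

unless $i$ and $j$ lie in a common $\mathcal N(l)$. This excludes at most $C$ indices $j$.

Now consider $r$ moves, and put $\xi_j=X(\mathbf c'\setminus j)-X(\mathbf c\setminus j)$, which does not involve $\mathbf Y_j$. By telescoping, $|\xi|\le Cr$, and $\xi_j\ne\xi$ for at most $Cr$ indices $j$. Deleting $j$ is a single move at each end of the chain, so $|\xi-\xi_j|\le C$ whatever the value of $r$.

We use the following modified logarithmic Sobolev inequality (Boucheron, Lugosi and Massart, 2013, Theorem 6.6). If $\xi$ is a bounded function of independent variables and $\xi_j$ is any function of all but the $j$th, then for every real $\theta$,

$$\theta\,\mathsf E(\xi e^{\theta\xi})-\mathsf E(e^{\theta\xi})\log\mathsf E(e^{\theta\xi})\le\sum_j\mathsf E\{e^{\theta\xi}g(-\theta(\xi-\xi_j))\},$$

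where $g(t)=e^t-t-1$.

For $|\theta|\le1$, the right side is at most $Cr\theta^2\,\mathsf E(e^{\theta\xi})$. Thus the derivative of $\theta^{-1}\log\mathsf E(e^{\theta\xi})$ is at most $Cr$, and integration gives

$$\log\mathsf Ee^{\theta(\xi-\mathsf E\xi)}\le Cr\theta^2.$$

For $|\theta|>1$, the same bound follows from $|\xi|\le Cr$. Chernoff's inequality completes the proof. $\square$

### A.4. Proof of Lemma 3.1

We begin with a variance estimate for any window with $m=o(\ell)$ new observations. By (F1), replacing one observation changes at most $C$ edges, and so changes $\hat p$ and $\hat\sigma^2$ by at most $C/\ell$. With (F2), their means therefore converge to $\rho-k$ and $\sigma^2$.

By McDiarmid's inequality, both are within $\ell^{-1/4}$ of their means, except with probability $4e^{-c\sqrt\ell}$. Since $h=4u(1-u)+O(1/\ell)$, on this event

$$V(s,n)=(1+o(1))\,s(1-u)v(u)\quad\text{uniformly in }s.\tag{A.5}$$

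Note that $v\ge\min(\rho,\sigma^2)>0$. With $\bar s=\min(s,\ell-s)$, we also have $\bar s/2\le s(1-u)\le\bar s$.

For i.i.d. observations, $\mathsf EG=0$. Lemma 3.7 gives

$$\varepsilon_\ell(b)\le2\ell e^{-cb^2}+4e^{-c\sqrt\ell}.$$

This implies the upper bounds when $C_0$ is large.

For the lower bound, the in-degrees are bounded and average to $k$, so

$$\ell\hat\sigma^2\le C\sum_j|D_j-k|=2C\sum_j(k-D_j)^+.$$

Thus, on the event above, at least $c\ell$ observations have in-degree at most $k-1$. Take $s=\lceil Kb^2\rceil$. Given the unordered sample, the last $s$ observations are all of this kind with probability at least $(c/2)^s$. In that case $X\le(2k-1)s$ and $G\ge s/2$, so $Z\ge c\sqrt s>b$ for a large $K=K(k,d)$.

Finally, a union bound and the independence of disjoint windows give

$$\frac1{2\varepsilon_L(b)}-1\le\mathsf E_\infty(T_3)\le\frac L{\varepsilon_L(b)}.\qquad\square$$

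### A.5. Proof of Theorems 3.2 and 3.3

For $T_1$, put $L=\tau$ and $b=b(\tau)$. In all four cases, $M\to\infty$ and $M=o(L)$. Consider the times $n=\tau-1+m$ with $1\le m\le4M$. For both rules, $\ell\sim L$ and the threshold is $(1+o(1))b$, uniformly in $m$. Lemma 3.6 holds along every sequence of such $m$, and hence uniformly.

Write $Z_m(s)=Z(s,\tau-1+m)$. Let $\hat m$ be the first $m\ge1$ at which the scan exceeds the threshold, and let $\hat s$ be a maximizer at that time. On $\{T\ge\tau^*\}$,

$$T-\tau^*=\hat m-1,\qquad\tau-\hat\tau=\hat s-\hat m.$$

We first study $(\hat m,\hat s)$ without conditioning.

*Step 1: reduction to the drift.* Define

$$z_m(s)=\frac{H\{a(1-2u)+\beta H\}}{\sqrt{s(1-u)v(u)}},\qquad\zeta_m(s)=\frac{G}{\sqrt{s(1-u)v(u)}}-z_m(s).$$

Since $H\le s(1-u)$, Lemmas 3.5 and 3.6 give

$$|\zeta_m(s)|\le C|G-\mathsf EG|/\sqrt{\bar s}+O(L^{-1/2}).$$

Apply Lemma 3.7, (A.5) and a union bound over at most $L^2$ pairs $(s,m)$. For large $C_0$, with probability at least $1-L^{-2}$, all these pairs satisfy

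$$Z_m(s)=(1+o(1))\{z_m(s)+\zeta_m(s)\},\qquad|\zeta_m(s)|\le b/4.\tag{A.6}$$

Away from the ends of the window we need a better bound. Fix $\epsilon\in(0,1)$, one end of the window, and a dyadic range $R\le\bar s<2R$ with $R\ge\epsilon M/2$. The corresponding pairs $(\bar s,m)$ lie in a square of side $8R/\epsilon$. Changing one coordinate by one takes at most three moves. By Lemma 3.7, $G-\mathsf EG$ has sub-Gaussian increments for the metric

$$C(|\bar s-\bar s'|+|m-m'|)^{1/2}.$$

For such a process, the oscillation exceeds a constant times (entropy integral $+\,t\cdot$ diameter) with probability at most $2e^{-t^2}$ (Vershynin, 2018, Theorem 8.1.6). Here the entropy integral and the diameter are both $O(\sqrt{R/\epsilon})$. Adding the bound of Lemma 3.7 at one point, we get

$$\mathsf P\big\{\max|G-\mathsf EG|>C\sqrt{R/\epsilon}\,(1+t)\big\}\le4e^{-t^2}.$$

There are $O(\log L)$ ranges. Hence the maximum of $|\zeta_m(s)|$ over $\bar s\ge\epsilon M$ and $m\le4M$ is $O_P(\sqrt{\log\log L})=o_P(b)$. We can therefore choose $\epsilon_L\to0$ so that, with probability tending to one,

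$$|\zeta_m(s)|\le\epsilon_Lb\quad\text{whenever }\bar s\ge\epsilon_LM.\tag{A.7}$$

In Steps 2 and 3 we work on the event where (A.6) and (A.7) hold. Put $x=m/M$ and $y=s/M$. Uniformly in $s$ and $m$,

$$H=(1+o(1))\,M(x\wedge y)(1-u).$$

*Step 2: cases (i), (ii) and (iv).* In case (i), $\beta M^{3/2}\sim\sigma b$ and $|a|\sqrt M=O(b^{1/3})$. In case (ii), $a\sqrt M\sim\sigma b$ and $\beta M^{3/2}=O(b^3L^{6/d-1})=o(1)$. Therefore

$$\frac{z_m(s)}b=\frac{(x\wedge y)^j}{\sqrt y}+o(1),\tag{A.8}$$

with $j=2$ in case (i) and $j=1$ in case (ii). The error is uniform: $u\to0$ when $y\le\sqrt{L/M}$, and both sides tend to zero for larger $y$.

In case (iv), $\beta M/|a|=O(bL^{4/d-1/2})\to0$, so $z_m(s)\le0$ for $u\le1/4$. For $u>1/4$ we have $H=m(1-u)$, and

$$z_m(s)=\frac{|a|m}{\sqrt\ell}\Lambda(u)+O(M^2L^{-3/2}).$$

The last term tends to zero. Thus, uniformly,

$$\frac{z_m(s)^+}b=\frac{x\,\Lambda(u)^+}{\Lambda(u_*)}+o(1).\tag{A.9}$$

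Let $P$ denote the leading term in (A.8) or (A.9). It is $o(1)$ when $\bar s<\epsilon_LM$, so these splits have $Z_m(s)\le b/2$ by (A.6). At all other splits, (A.7) gives $Z_m(s)^+/b=P+o(1)$.

The maximum of $P$ over the split is $x^{3/2}$, $x^{1/2}$ and $x$ in cases (i), (ii) and (iv), respectively. It is attained at $y=x$ in the first two cases and at $u=u_*$ in the last. Each maximum is strictly increasing in $x$ and equals one at $x=1$, so $\hat m/M\to1$.

At $(\hat m,\hat s)$ we have $P\ge1-o(1)$. This forces $\hat s/M\to1$ in cases (i) and (ii), and $\hat s/L\to u_*$ in case (iv).

*Step 3: case (iii).* Here

$$\beta M\sim|a|,\qquad|a|\sqrt M/b\to\infty,\qquad|a|M/\sqrt L=O(1).$$

The second relation uses $d\ge7$, and the third uses $d\le8$.

For $s\le m$, the sign of $z_m(s)$ is that of

$$a(1-2u)+\beta H=|a|\{y-1+o(1)\}.\tag{A.10}$$

For $s\ge m$, we have $a(1-2u)+\beta H=(a+\beta m)(1-u)-au$. Hence

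$$z_m(s)=K_m\sqrt{\frac ms}\,\frac{\sigma(1-u)^{3/2}}{\sqrt{v(u)}}+O(1),\tag{A.11}$$

where

$$K_m=\frac{(a+\beta m)\sqrt m}{\sigma}=\frac{|a|\sqrt m}\sigma\{x-1+o(1)\}.$$

Fix $\delta\in(0,1)$. If $x\le1-\delta$, then $z_m(s)\le O(1)$ at every split, and there is no alarm. If $x\ge1+\delta$, then $z_m(m)/b\to\infty$. Thus $\hat m/M\to1$.

Now take $m=\hat m$. By (A.6), $z_m(\hat s)\ge b/2$, so (A.10) gives $\hat s\ge(1-o(1))M$.

Suppose that $\hat s\ge(1+\delta)m$. The coefficient of $K_m$ in (A.11) is then at most $(1+\delta)^{-1/2}+o(1)$. So $K_m\ge b/2$, and $Z_m(m)=(1+o(1))K_m$. There are two possibilities.

* If $\ell-\hat s\ge\epsilon_LM$, then (A.7) gives $Z_m(\hat s)\le\{(1+\delta)^{-1/2}+o(1)\}K_m$.
* Otherwise, (A.6) and (A.11) give $Z_m(\hat s)\le2z_m(\hat s)=o(K_m)$.

Both contradict the maximality of $\hat s$. Hence $\hat s/M\to1$.

*Step 4: the rule $T_1$.* By Lemma 3.1, for large $N_0$,

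$$\mathsf P(T_1\ge\tau^*)\ge1-\sum_{n\ge N_0}n^{-3}\ge\frac12.$$

Conditioning on this event preserves the limits in probability. This proves Theorem 3.3.

*Step 5: the mean delay of $T_3$.* At $m=\lfloor4M\rfloor$, the maximal drift is at least $(2-o(1))b$ in every case. So (A.6) gives $\mathsf P(\hat m>4M)\le L^{-2}$.

At $m=s=\lfloor L/2\rfloor$, (F3) and bounded convergence show that $\mathsf EG/L$ has a positive limit. Also $V\le CL$. By Lemma 3.7, the probability of no exceedance at this time is at most $2e^{-c'L}$, for some $c'=c'(f_0,f_1)>0$.

The windows at $m=2L,3L,\dots$ are disjoint from that window and from each other. By Lemma 3.1, each gives an exceedance with probability at least $e^{-Cb^2}$. Therefore

$$\mathsf E\{\hat m\,\mathbf I(\hat m>4M)\}\le L\cdot L^{-2}+2e^{-c'L}L(1+e^{Cb^2})\to0.$$

Together with Steps 2 and 3, this gives $\mathsf E|\hat m/M-1|\to0$.

*Step 6: conditioning for $T_3$.* Let $Q_n$ be the probability of no alarm up to time $n$, with $Q_n=1$ for $n<N_0$. The window at time $n$ is independent of the observations up to time $n-L$. For $n<\tau$, Lemma 3.1 thus gives $Q_{n-1}-Q_n\le L^{-3}Q_{n-L}$. Summing over $L$ consecutive times,

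$$Q_{n-L}-Q_n\le L^{-2}Q_{n-2L}.$$

By induction, $Q_{n-L}\le2Q_n$ for all $n<\tau$.

The pair $(\hat m,\hat s)$ is independent of the observations up to time $\tau-1-L$, and its law does not depend on $\tau$. For every nonnegative function $F$,

$$\mathsf E\{F(\hat m,\hat s)\mid T_3\ge\tau^*\}\le\frac{Q_{\tau-1-L}}{Q_{\tau-1}}\,\mathsf EF(\hat m,\hat s)\le2\,\mathsf EF(\hat m,\hat s).$$

This proves Theorem 3.2. $\square$

### A.6. Proof of Theorem 4.1

Let $U=\sum(k-D_i)$, where the sum runs over the last $s$ observations. Then $U$ is the centered version of $X_1-X_2$. Since $X_1+X_2+X=kL$, the centered weighted count is

$$\frac12\Big(G-\frac{L-2s}{L-2}\,U\Big).$$

By exchangeability within the two groups, $\mathsf EU=\bar aHL/(L-m)$. Hence

$$\frac{L-2s}{L-2}\,\mathsf EU=a(1-2u)H.$$

This cancels the first term in Lemma 3.5 exactly. For $m=o(L)$, the centered weighted count therefore has mean $\beta H^2/2+O(H/L)$.

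The permutation variances of the weighted and difference counts are (Chu and Chen, 2022)

$$\frac{s(s-1)(L-s)(L-s-1)}{(L-1)(L-2)(L-3)}\{k+\hat p+O(1/L)\}\qquad\text{and}\qquad\frac{s(L-s)}{L-1}\hat\sigma^2.$$

On the variance event of A.4, both are of order $L$ over the scanned range. Lemma 3.7 applies to $X_1$ and $X_2$. The argument for (A.7) then gives, uniformly in $m\le2M$ and $u_0\le u\le u_1$,

$$Z_w=(1+o_P(1))\frac{k\chi^2m^2}{\sqrt\rho\,L^{3/2}}\cdot\frac{1-u}u+o_P(b),$$

$$Z_{\rm diff}=(1+o_P(1))\frac{am}{\sigma\sqrt L}\sqrt{\frac{1-u}u}+o_P(b).$$

Both leading terms are largest in absolute value at $u=u_0$. There the first equals $b(m/M_w)^2$, which settles the weighted rule.

For the other two rules, suppose first that $d\le8$ and $M=M_w$. Then $a=O(L^{-1/4})$, and the second leading term is $O(\sqrt b)=o(b)$. If $d\ge9$ and $M=M_{\rm diff}$, the first leading term is $O(b^2L^{4/d-1/2})=o(1)$, and the second has maximal absolute value $(1+o(1))\,bm/M_{\rm diff}$. In each case $\hat m/M\to1$ in probability.

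For large $C_0$, Lemma 3.7 and the variance estimate bound the false alarm probability of one window by $L^{-3}$. Step 6 of A.5 now gives the conditional statement, uniformly in $\tau$. $\square$
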